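# Dimension and the price of loss adaptation in nonparametric function estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Over a Besov ball with $p<\infty$, an estimator that attains the global minimax rate must lose a logarithmic factor at almost every point. We ask whether it must also lose on curves, surfaces and other sets of intermediate dimension. Error is measured in $L^r(\mu)$, and the estimator is not told the measure $\mu$. One wavelet estimator is shown to be rate-optimal for all Ahlfors regular measures of positive dimension, even if the measure is chosen after seeing the data. As the dimension $s$ tends to zero, the price of loss adaptation is of the order of a fixed power of $\min(1/s,\log n)$. The pointwise penalty is thus the end of a continuous transition. For inhomogeneous measures there is a sharp threshold in $r$. Below it the price is bounded, and above it the price exceeds the pointwise penalty. Apart from three boundary values of $r$, all these prices are determined up to constants, and the same estimator attains them. It separates signal from noise by matching wavelet coefficients to their ancestors in the dyadic tree.

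*Keywords:* Ahlfors regular measure; Besov class; constrained risk inequality; loss adaptation; matching; random Cantor set; wavelets; white noise model

## 1. Introduction

An estimate of a function is often put to uses that were not known when it was computed. One user integrates its error over the whole domain and another evaluates it at a point. A third needs it along a boundary, a cross-section or a trajectory. Each of them integrates the error against some measure, and it is natural to ask whether one estimator can be optimal for all of them.

Cai, Low and Zhao (2007) studied this problem, which they call loss adaptation, for Lebesgue measure and point masses. They showed that over a fixed Besov ball with $p<\infty$, global optimality forces a logarithmic penalty at almost every point. Their result leaves open where the conflict begins. A curve is a null set, as a point is, and its minimax rate is polynomially slower than the global rate, as that of a point is. These two features drive the pointwise lower bound, so one might expect a penalty on every set of less than full dimension.

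Other work on simultaneous optimality takes different directions. Bickel and Ritov (2003) consider plug-in estimation of functionals. Donoho *et al.* (1995) show that one threshold estimator comes within logarithmic factors of the minimax risk for many losses. Cai (1999) combines global and pointwise adaptation by block thresholding, and Schmidt-Hieber (2015) attains the exact rates for all Lebesgue $L^r$ losses over Hölder balls. Cai and Low (2005) connect local and global risks through shrinking neighbourhoods, with the emphasis on superefficiency and unknown smoothness. Losses weighted by a target measure also arise under covariate shift; see Kpotufe and Martinet (2021) and Zamolodtchikov (2026). To our knowledge, it has not been determined which measures can be served together over a Besov ball without a logarithmic loss.

We show that among homogeneous measures the conflict is confined to dimension zero. A single estimator attains the exact minimax rate for every Ahlfors regular measure of dimension $s>0$, without knowing the measure, its dimension or the smoothness of the function. For small $s$, the pointwise penalty persists with $\log n$ replaced by $\min(1/s,\log n)$, and this order is sharp. Homogeneity cannot be dropped. Some absolutely continuous measures conflict with Lebesgue measure more severely than points do, and we locate the threshold at which this starts.

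The upper bounds use the fact that a subtree of the dyadic tree can be described with a bounded number of bits per vertex. This is familiar from tree approximation; see Donoho (1997) and Cohen *et al.* (2001). A set of dimension $s$ spans a tree with about $1/s$ vertices per leaf, whereas a point spans a path of length about $\log n$. Our estimator exploits this through a matching rule, with no search over sets.

Section 2 gives the lower bound and Section 3 the estimator. Inhomogeneous measures are treated in Section 4. Section 5 contains two general risk inequalities, and the main results are proved in Section 6.

## 2. Trade-offs between global and $s$-dimensional risks

Let $\mathbb T^d$ be the unit torus with the maximum distance, closed balls $B(x,t)$ and Lebesgue measure $\lambda$. We observe

$$dY(x)=f(x)\,dx+\varepsilon\,dW(x),\qquad \varepsilon=n^{-1/2},\tag{1}$$

where $W$ is Gaussian white noise and $n$ need not be an integer. Fix $1\le p<\infty$, $1\le q\le\infty$, $\alpha>d/p$, $M>0$ and $1\le r<\infty$. Write

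$$\nu=\alpha-d/p,\qquad \beta=\nu+d/2,\qquad l=\frac{r\nu}{2\nu+d}.$$

Let $\mathcal D_j$ be the half-open dyadic cubes of side $2^{-j}$, $j\ge0$. In sums and maxima over cubes, $j$ is the level of $Q$. We use a periodized tensor product basis of compactly supported wavelets with $K>\alpha$ continuous derivatives and vanishing moments (Meyer 1992). Counting the constant function, there are $2^d$ types of basis function. Each type is treated separately, which affects only constants, so we write a single $\psi_Q$ for each cube. Then

$$|\psi_Q|\le C2^{jd/2}1_{Q^*},\tag{2}$$

where $Q^*$ is the ball of radius $c_02^{-j}$ concentric with $Q$ and $c_0\ge1$. The balls $Q^*$ of one level have bounded overlap, and $Q\subset P$ implies $Q^*\subset P^*$.

For an array $v=(v_Q)$ with levels $v_j$, put

$$\|v\|_b=\big\|(2^{j\beta}\|v_j\|_{\ell^p})_{j\ge0}\big\|_{\ell^q}.\tag{3}$$

The Besov norm of $f=\sum\theta_Q\psi_Q$ is $\|f\|_{B^\alpha_{p,q}}=\|\theta\|_b$, and $\mathcal F$ is the ball of radius $M$. Model (1) is equivalent to observing $y_Q=\theta_Q+\varepsilon z_Q$ with independent standard normal $z_Q$.

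For a probability measure $\mu$, define

$$R(\hat f,\mu)=\sup_{f\in\mathcal F}E_f\int|\hat f-f|^r\,d\mu,\qquad R_n^*(\mu)=\inf_{\hat f}R(\hat f,\mu).$$

The *price of loss adaptation* over a family $\mathcal M$ of probability measures is

$$\Pi_n(\mathcal M)=\inf_{\hat f}\ \sup_{\mu\in\mathcal M\cup\{\lambda\}}\frac{R(\hat f,\mu)}{R_n^*(\mu)}.\tag{4}$$

For $d=1$, the results of Cai, Low and Zhao (2007) give the order $(\log n)^l$ for the family of point masses.

For $0\le s\le d$, let $\mathcal R_s(A)$ be the class of *Ahlfors regular* probability measures, those for which

$$A^{-1}t^s\le\mu(B(x,t))\le At^s,\qquad x\in\operatorname{supp}\mu,\quad 0<t\le1.\tag{5}$$

Examples are point masses, uniform measures on self-similar Cantor sets, normalized surface measures on compact submanifolds, and $\lambda$ itself.

All statements are for sufficiently large $n$, and $\asymp$ means equality up to constant factors. Constants never depend on $n$ or $\mu$. They depend on $s$ only when $s$ is said to be fixed.

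We first record the benchmark for known $\mu$. Put $\alpha_s=\nu+s/p$ and $r_s=p(1+2\alpha_s/d)$. For $s>0$ let

$$\rho_s(n)=\begin{cases}n^{-r\alpha_s/(2\alpha_s+d)},&r<r_s,\\[2pt] (n^{-1}\log n)^{(r-p)/2}(\log n)^{(1-p/q)_+},&r=r_s,\\[2pt] (n^{-1}\log n)^{(r\nu+s)/(2\beta)},&r>r_s.\end{cases}\tag{6}$$

**Proposition 1.** *For fixed $0<s\le d$, $R_n^*(\mu)\asymp\rho_s(n)$ over $\mu\in\mathcal R_s(A)$. If $r\ne r_0$, there is $s_0>0$ such that, uniformly over $0\le s\le s_0$ and $\mu\in\mathcal R_s(A)$,*

$$R_n^*(\mu)\asymp\begin{cases}n^{-r\alpha_s/(2\alpha_s+d)},&r<r_0,\\[2pt] \{(1+s\log n)/n\}^{(r\nu+s)/(2\beta)},&r>r_0.\end{cases}\tag{7}$$

The exponents are those suggested by trace theorems, since $\alpha_s$ is the smoothness of the trace on an $s$-dimensional set (Jonsson and Wallin 1984). For $s=d$ see Donoho *et al.* (1995) and Delyon and Juditsky (1996), and for $s=0$ see Cai (2003). We include a proof because we need uniformity in $s$. The proof also covers the boundary $r=r_s$, where our logarithmic power differs in general from the one quoted in equation (5) of Cai, Low and Zhao (2007).

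To speak of a typical measure of dimension $s\le1$, select cubes at random, starting from $\mathbb T^d$. In passing from level $j$ to level $j+1$, each selected cube independently selects two distinct children uniformly at random if $\lfloor(j+1)s\rfloor>\lfloor js\rfloor$. Otherwise it selects one. Given the resulting tree, let $\mu_s$ be the law of the limit point of a uniformly chosen branch. There are $2^{\lfloor js\rfloor}$ selected cubes at level $j$, with equal weights, so $\mu_s\in\mathcal R_s(A_0)$ for some $A_0=A_0(d)$. Finally, put

$$\Lambda=\min(d/s,\log n).$$

**Theorem 1.** *Let $r\ne r_0$, $\gamma>l$ and $\|f_0\|_{B^\alpha_{p,q}}<M$. There are $s_0,c>0$ with the following property. If $0\le s\le s_0$ and an estimator satisfies*

$$E_{f_0}\int|\hat f-f_0|^r\,d\lambda\le n^{-\gamma},\tag{8}$$

*then, outside a set of trees of probability at most $n^{-c}$,*

$$R(\hat f,\mu_s)\ge c\,\Lambda^l\,R_n^*(\mu_s).\tag{9}$$

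The exponent of $n^{-1}$ in $\rho_d(n)$ exceeds $l$, so every globally rate-optimal estimator satisfies (8) for some $\gamma>l$. When $s=0$, $\mu_s$ is the mass at a uniformly distributed point, and (9) is the known pointwise penalty.

## 3. A loss-adaptive wavelet estimator

For fixed $s>0$, the factor in (9) is bounded in $n$. We now construct an estimator that pays no more.

Let $J=\lceil d^{-1}\log_2n\rceil$. Extend the dyadic tree above its root by one formal vertex at each negative level. Every cube $Q$ then has an ancestor $Q^{(m)}$ that lies $m$ generations above it, for every $m\ge1$.

For $L\in\mathbb L=\{1,2,4,\dots\}$, call a set $\mathcal S\subset\mathcal D_j$ *$L$-scattered* if its members can be assigned distinct ancestors, the ancestor of $Q$ being chosen from

$$\{Q^{(m)}:\ m=L,2L,3L,\dots,\ \ m\le J\}.$$

Subsets of scattered sets are scattered. If $L>J$, only the empty set is $L$-scattered.

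Fix $\bar r\ge1$ and let $\kappa=16d\bar r$. For $j\le J$ and $L\in\mathbb L$, form the class

$$\mathcal C_{j,L}=\{Q\in\mathcal D_j:\ 4\kappa L\le ny_Q^2<8\kappa L\}.\tag{10}$$

From each class remove an $L$-scattered subset of maximum cardinality, breaking ties by a fixed rule. Put $\hat\theta_Q=y_Q$ for the cubes remaining in the classes and $\hat\theta_Q=0$ for all other cubes. The estimator is $\hat f_n=\sum\hat\theta_Q\psi_Q$.

Each removal is a maximum matching in a bipartite graph and takes polynomial time. An isolated coefficient survives only if it is at least of order $\sqrt{\log n/n}$. Coefficients of order $n^{-1/2}$ can survive when so many of them crowd together that they run out of ancestors.

**Theorem 2.** *Let $r\le\bar r$. For fixed $0<s\le d$,*

$$\sup_{f\in\mathcal F}E_f\sup_{\mu\in\mathcal R_s(A)}\int|\hat f_n-f|^r\,d\mu\le C\rho_s(n).\tag{11}$$

*If $r\ne r_0$, then, uniformly over $0\le s\le d$,*

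$$\sup_{f\in\mathcal F}E_f\sup_{\mu\in\mathcal R_s(A)}\int|\hat f_n-f|^r\,d\mu\le C\Lambda^l\inf_{\mu\in\mathcal R_s(A)}R_n^*(\mu).\tag{12}$$

The supremum over $\mu$ is inside the expectation. In the plane, for example, the error along the worst curve satisfying (5), chosen after seeing the data, has the same order as the minimax risk along one curve specified in advance.

**Corollary 1.** *If $r\ne r_0$ and $A\ge A_0$, then, uniformly over $0\le s\le d$,*

$$\Pi_n(\mathcal R_s(A))\asymp\{\min(d/s,\log n)\}^{r\nu/(2\nu+d)}.$$

**Remark.** The estimator depends only on $n$, $d$, $\bar r$ and the basis. It therefore also adapts to $\alpha\in(d/p,K)$, $p$, $q$, $M$ and $r\le\bar r$.

## 4. Inhomogeneous measures

Condition (5) requires the same dimension at every location and scale. Suppose we require only that the dimension be at least $s$. Let $\mathcal L_s(A)$ be the class of probability measures with

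$$\mu(B(x,t))\le A(t/t')^s\mu(B(x,t')),\qquad x\in\operatorname{supp}\mu,\quad0<t\le t'\le1.\tag{13}$$

This class contains multifractal measures and unbounded densities, and its members have many different minimax rates. Let $\mathcal P$ be the class of all probability measures.

**Theorem 3.** *Fix $0<s<d$ and put $r_*=(s/d)\,r_d$.*

(i) *If $r<r_*$, then $\Pi_n(\mathcal L_s(A))\asymp1$.*

(ii) *If $r>r_*$, $r\ne r_d$ and $A$ is sufficiently large, then*

$$\Pi_n(\mathcal L_s(A))\asymp\Pi_n(\mathcal P)\asymp\frac1{\rho_d(\log n)}=\begin{cases}(\log n)^{r\alpha/(2\alpha+d)},&r<r_d,\\[2pt] (\log n/\log\log n)^{(r\nu+d)/(2\nu+d)},&r>r_d.\end{cases}$$

*In both cases $\hat f_n$ attains these orders, provided $r\le\bar r$.*

On crossing $r_*$, the price jumps from a constant to the largest order possible for any family of measures. That order is the reciprocal of the global minimax risk at sample size $\log n$. It is strictly larger than the pointwise price $(\log n)^l$.

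As an example, take the Sobolev case $d=1$, $p=q=r=2$. Consider the densities proportional to $\max(|y-x|,h)^{-a}$, with $0<a<1$ fixed and $x,h$ arbitrary. They can all be served at bounded cost if $a<2\alpha/(2\alpha+1)$. If $a>2\alpha/(2\alpha+1)$, the proof of Theorem 3 shows that they cost $(\log n)^{2\alpha/(2\alpha+1)}$. Points cost only $(\log n)^{(2\alpha-1)/(2\alpha)}$.

Three boundary cases are left open. These are the dependence on $s$ as $s\to0$ when $r=r_0$, and the exact price in Theorem 3 when $r=r_*$ or $r=r_d$. The bound (11) has no exceptions.

## 5. Two general risk inequalities

For each cube choose a smooth function $\varphi_Q$, with $0\le\varphi_Q\le2^{jd/2}$, that equals $2^{jd/2}$ on $Q$ and vanishes outside the concentric cube $2Q$. Choose it so that its derivatives of order $k\le K$ are bounded by $C2^{j(k+d/2)}$. Then $\|\varphi_Q\|_2^2\le2^d$, and the standard estimate for sums of smooth atoms (Frazier and Jawerth 1985) gives

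$$\Big\|\sum v_Q\varphi_Q\Big\|_{B^\alpha_{p,q}}\le C\|v\|_b.\tag{14}$$

No moment conditions are needed, since $\alpha>0$ and $p\ge1$.

The first inequality applies to estimators that know $\mu$.

**Proposition 2.** *Consider finitely many groups $G_i\subset\mathcal D_{j_i}$, with sizes $m_i\ge1$ and amplitudes $v_i\ge0$. Suppose that each cube belongs to at most $C_0$ groups, and that*

$$v_i\le C_0\varepsilon\sqrt{\log(em_i)},\qquad \Big\|\Big(2^{j\beta}\big(\textstyle\sum_{i:j_i=j}v_i^p\big)^{1/p}\Big)_j\Big\|_{\ell^q}\le C_0.$$

*Let $E_i$ be the union of the cubes in $G_i$. Then, for every $\mu\in\mathcal P$,*

$$R_n^*(\mu)\ge c\int\max_i\frac{(2^{j_id/2}v_i)^r}{m_i}1_{E_i}\,d\mu.\tag{15}$$

**Proof.** Use the prior $f=b\sum_i\xi_iv_i\varphi_{Q_i}$, where $\xi_i$ is uniform on $\{0,1\}$, $Q_i$ is uniform on $G_i$, and all are independent. By (14), $f\in\mathcal F$ for a small constant $b\le2^{-d/2}/C_0$.

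Fix $i$ and $x\in Q\in G_i$, and condition on the variables of all other groups. Let $P_0$ be the law of the data given $\xi_i=0$, and $P_1$ the law given $\xi_i=1$, $Q_i=Q$. The corresponding values of $f(x)$ differ by $\Delta=b2^{j_id/2}v_i$. The conditional Bayes risk at $x$ is therefore at least

$$\Big(\frac\Delta2\Big)^r\int\min\Big(\frac{dP_0}2,\frac{dP_1}{2m_i}\Big)\ge\Big(\frac\Delta2\Big)^r\frac1{2m_i}P_1\Big(\frac{dP_1}{dP_0}\le m_i\Big).$$

Under $P_1$ the log likelihood ratio is $N(t^2/2,t^2)$ with $t^2\le1+\log m_i$. Considering $t\le1$ and $t>1$ separately gives $(\log m_i-t^2/2)/t\ge-1/2$. The last probability is thus at least $\Phi(-1/2)$. Take the best $i$ for each $x$ and integrate. □

The second inequality applies to estimators with small global risk.

**Proposition 3.** *Let $X$ be uniform on $\mathbb T^d$ and let $F$ be a random function, possibly dependent on $X$. Given these, draw the data from (1) with $f=f_0+F$. Let $F'$ be a conditionally independent copy of $F$ given $X$, and put $\chi=E\exp(n\langle F,F'\rangle)$. If $\hat f$ satisfies (8), then, for every $\Delta>0$,*

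$$P(|\hat f(X)-f_0(X)|\ge\Delta)\le(\chi\,n^{-\gamma}\Delta^{-r})^{1/2}.\tag{16}$$

**Proof.** Under $\lambda\otimes P_{f_0}$ the event has probability at most $n^{-\gamma}\Delta^{-r}$, by Markov's inequality. The density of $(X,Y)$ with respect to this measure is the average of $dP_{f_0+F}/dP_{f_0}$ over the law of $F$ given $X$. Its second moment is $\chi$. Apply the Cauchy–Schwarz inequality. □

### 5.1. Discussion

Proposition 2 combines the usual hypercube and single-spike priors in a form that allows groups to overlap. Proposition 3 is a mixture version of the constrained risk argument of Brown and Low (1996), using the second moment method described in Ingster and Suslina (2003). We apply it to a signal spread over a whole random Cantor set. The resulting overlap calculation is in the spirit of those for random paths in Arias-Castro *et al.* (2008).

## 6. Proofs

Write $\sigma_j=2^{jd/2}\varepsilon$, and for an array $v$ put

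$$S_jv=2^{jd/2}\sum_{Q\in\mathcal D_j}|v_Q|1_{Q^*},\qquad Sv=\sum_jS_jv.$$

By (2), $|\sum v_Q\psi_Q|\le C\,Sv$. Norms $\|\cdot\|_r$ of functions are taken in $L^r(\mu)$.

Call $Q$ *relevant* if $Q^*$ meets $\operatorname{supp}\mu$. Dyadic ancestors of relevant cubes are relevant. If $\mu\in\mathcal R_s(A)$, then (5) and bounded overlap give

$$\mu(Q^*)\le C2^{-js},\qquad\#\{Q\in\mathcal D_j\text{ relevant}\}\le C2^{js}.\tag{17}$$

### Proof of Proposition 1

Let $j_1=\lfloor\log_2n/(2\alpha_s+d)\rfloor$, so that $\sigma_{j_1}\asymp2^{-j_1\alpha_s}\asymp n^{-\alpha_s/(2\alpha_s+d)}$. For $j=j_1+i$ with $i\ge0$, put

$$H_i=(2^{-j\beta}/\varepsilon)^p\asymp2^{j_1s-ip\beta},\qquad w_i=2^{-js}\sigma_j^rH_i(1+i)^{(r-p)/2}.$$

Note that $H_0\ge1$. Let $I$ be the largest $i$ with $H_i\ge(1+i)^{p/2}$, and define

$$V_s(n)=\sup\Big\{\sum_{i=0}^Ia_i^pw_i:\ a_i\ge0,\ \|a\|_{\ell^q}\le1\Big\}.\tag{18}$$

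We have $1+I\asymp1+s\log n$ and $H_I\asymp(1+I)^{p/2}$. Hence

$$w_i\asymp\sigma_{j_1}^r2^{id(r-r_s)/2}(1+i)^{(r-p)/2},\qquad w_I\asymp2^{-(j_1+I)(r\nu+s)}\asymp\Big(\frac{1+I}n\Big)^{(r\nu+s)/(2\beta)}.$$

It follows that $V_s(n)\asymp w_0$ if $r<r_s$ and $V_s(n)\asymp w_I$ if $r>r_s$, uniformly when $|r-r_s|$ is bounded away from zero. If $r=r_s$, then $V_s(n)\asymp\sigma_{j_1}^r(1+I)^{(r-p)/2+(1-p/q)_+}$. These are the expressions in (6) and (7). It remains to prove that $R_n^*(\mu)\asymp V_s(n)$ uniformly over $0\le s\le d$.

**Lemma 1.** *Let $\mu\in\mathcal R_s(A)$. Suppose that $\|v\|_b\le1$, that $v$ vanishes at levels $j\le j_1$, and that $|v_Q|\le\varepsilon\sqrt{1+i}$ at level $j_1+i$. Then $\|Sv\|_r^r\le CV_s(n)$.*

**Proof.** For $j=j_1+i$, put $a_i=2^{j\beta}\|v_j\|_{\ell^p}$ and $t_i=\sigma_j\sqrt{1+i}$. By (17),

$$\|S_jv\|_p^p\le Ca_i^p2^{-j(p\nu+s)},\qquad S_jv\le C\min(t_i,2^{-j\nu}).$$

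If $r\le p$, then $\|S_jv\|_r\le C2^{-j\alpha_s}$, and these bounds sum to at most $C\sigma_{j_1}$.

Let $r>p$. Then $\|S_jv\|_r^r\le C2^{-j(r\nu+s)}$, so the levels with $i>I$ contribute at most $Cw_I^{1/r}$ to the norm. For the other levels we use a pointwise interpolation argument, as in Brezis and Mironescu (2001). Put $Z=\sum_{i\le I}t_i^{r-p}(S_{j_1+i}v)^p$. Then

$$S_{j_1+i}v\le C\min\big(t_i,\ Z^{1/p}t_i^{-(r-p)/p}\big).$$

Since $t_{i+1}\ge2^{d/2}t_i$, splitting the sum at $t_i=Z^{1/r}$ gives $\sum_{i\le I}S_{j_1+i}v\le CZ^{1/r}$. Finally, $\int Z\,d\mu\le C\sum_{i\le I}a_i^pw_i$. □

For the upper bound we use thresholds of the type in Delyon and Juditsky (1996). Keep $y_Q$ at levels $j\le j_1$. These levels contribute at most $C\sigma_{j_1}^r$ to the risk. At level $j=j_1+i$, $i\ge1$, apply soft thresholding at $\varepsilon\tau_i$, where $\tau_i^2=2rd(1+i)$. The error in a coefficient is at most

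$$\min(|\theta_Q|,2\varepsilon\tau_i)+\varepsilon(|z_Q|-\tau_i)_+.$$

Lemma 1 handles the first term. The second term has risk at most $C\sigma_j^re^{-\tau_i^2/2}$ at level $j$, and the $r$th roots of these bounds sum to at most $C\sigma_{j_1}$. Thus $R_n^*(\mu)\le CV_s(n)$.

For the lower bound, call $Q\in\mathcal D_j$ *heavy* if $\mu(Q)\ge c2^{-js}$. By (17), for small $c$ the heavy cubes of each level carry at least half of the mass. Apply Proposition 2 to the heavy cubes of level $j_1$, as singleton groups with amplitude $\varepsilon$. This gives $R_n^*(\mu)\ge c\sigma_{j_1}^r$, which accounts for the terms $i<i_0$ in (18), for any constant $i_0$.

Now fix $a$ as in (18). For $i_0\le i\le I$, take

$$k_i=\lceil a_i^pH_i(1+i)^{-p/2}\rceil\le2H_i$$

groups, each of $m_i=\lceil2^{ip\beta/2}\rceil$ heavy cubes of level $j_1+i$, with amplitude $\varepsilon\sqrt{1+i}$. Any such choice has total mass at most

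$$C\sum_{i\ge i_0}H_im_i2^{-j_1s}\le C2^{-i_0p\beta/2},$$

which is less than $1/2$ if $i_0$ is large. Proceeding from coarse to fine levels, we can therefore choose all the cubes disjoint.

The $p$th power of the weighted norm at level $j_1+i$ is

$$k_i(1+i)^{p/2}/H_i\le a_i^p+2^{-(I-i)p\beta}.$$

Hence Proposition 2 applies, and gives

$$R_n^*(\mu)\ge c\sum_{i=i_0}^Ik_i2^{-(j_1+i)s}\sigma_{j_1+i}^r(1+i)^{r/2}\ge c\sum_{i=i_0}^Ia_i^pw_i.\qquad\square$$

### Proof of Theorem 1

Draw the tree and then a uniform branch, with limit point $X$. By symmetry, $X$ is uniform on $\mathbb T^d$. Take $s_0\le1/5$ small enough for (7), and let $b>0$ be a small constant.

*The case $r<r_0$.* Choose $j$ with $2^{-j(\beta+s/p)}\asymp\varepsilon\sqrt\Lambda$. Colour the cubes of $\mathcal D_j$ by their position vectors modulo 2. Functions $\varphi_Q$ of the same colour have supports with disjoint interiors. Put

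$$F=b\varepsilon\sqrt\Lambda\sum\varphi_Q,$$

where the sum is over the selected cubes of level $j$ that have the same colour as the cube containing $X$. By (14), $f_0+F\in\mathcal F$ for small $b$. Also $F(X)=2\Delta$, where

$$\Delta=\tfrac12b\sigma_j\sqrt\Lambda\asymp(\Lambda/n)^{\alpha_s/(2\alpha_s+d)}.$$

Consider two trees that are conditionally independent given $X$. They share the branch leading to $X$, and off that branch they evolve by the original rule. Let $N$ be the number of cubes of level $j$ selected in both. Then $n\langle F,F'\rangle\le\tau N$ with $\tau=2^db^2\Lambda$, and $\tau\le1/(8s)$ for small $b$. We claim that

$$Ee^{\tau N}\le e^{2\tau+2}.\tag{19}$$

If $s=0$, then $N=1$. Otherwise, take a common cube of level $i$ off the shared branch. Let $N_i$ count its common descendants at level $j$, and put $\omega_i=Ee^{\tau N_i}-1$. Then $\omega_j=e^\tau-1$. If the step from $i$ to $i+1$ selects one child, then $\omega_i=2^{-d}\omega_{i+1}$. If it selects two, then $1+\omega_i\le(1+\omega_{i+1})^2$.

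Let $x_1,x_2,\dots$ be the values of $\omega_{i+1}$ at the two-child steps $i<j$, listed from fine to coarse. Consecutive two-child steps have at least $1/s-2$ one-child steps between them. Hence

$$x_1\le e^\tau-1,\qquad x_{k+1}\le2^{2-1/s}\{(1+x_k)^2-1\}.$$

For $s\le1/5$ this gives $x_2\le2^{2-1/s}e^{1/(4s)}\le1$, and then $x_{k+1}\le3x_k/8$ for $k\ge2$. At each two-child step, at most one common cube leaves the shared branch. Therefore $Ee^{\tau N}\le e^\tau\prod_k(1+x_k)$, and (19) follows.

Thus $\chi\le e^2n^{2^{d+1}b^2}$. Since $r\alpha_s/(2\alpha_s+d)\to l<\gamma$ as $s\to0$, the right-hand side of (16) is at most $n^{-c}/2$ when $b$ and $s_0$ are small. By Markov's inequality, outside a set of trees of probability $n^{-c}$,

$$E\big(|\hat f(X)-f_0(X)-F(X)|^r\mid\text{tree}\big)\ge\Delta^r/2.\tag{20}$$

Given the tree, $F$ takes at most $2^d$ values, and each contributes at most $R(\hat f,\mu_s)$ to the left-hand side. So $R(\hat f,\mu_s)\ge2^{-d-1}\Delta^r$, which gives (9) by (7).

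*The case $r>r_0$.* Choose $j$ with $2^{-j\beta}\asymp\varepsilon\sqrt{\log n}$, and put

$$F=b\varepsilon\sqrt{\log n}\;\varphi_Q,\qquad X\in Q\in\mathcal D_j.\tag{21}$$

Now $f_0+F\in\mathcal F$, $\chi\le n^{2^db^2}$ and $\Delta=F(X)/2\asymp2^{-j\nu}$. Hence (20) follows as before. Given the tree, $F$ takes at most $2^{js}$ values, so

$$R(\hat f,\mu_s)\ge c2^{-j(r\nu+s)}\asymp(n^{-1}\log n)^{(r\nu+s)/(2\beta)}.$$

Since $\Lambda(1+s\log n)\le(1+d)\log n$, (9) again follows from (7). □

### Proof of Theorem 2 and Corollary 1

As in Donoho *et al.* (1995), we reduce the problem to a deterministic one on an event of high probability. Let $\mathcal G$ be the event that $\{Q\in\mathcal D_j:z_Q^2\ge\kappa L\}$ is $L$-scattered for all $j\le J$ and $L\in\mathbb L$.

**Lemma 2.** $P(\mathcal G^c)\le Cn^{-4\bar r}$.

**Proof.** Fix $j$ and $L\le J$, and let $h=\lfloor J/L\rfloor$. By Hall's (1935) theorem, a set that is not $L$-scattered contains a subset $\mathcal S$, of some size $k$, with fewer than $k$ eligible ancestors in total. Each cube has $h$ eligible ancestors, so $k\ge h+1>J/L$.

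Consider the tree formed by the levels $j,j-L,\dots,j-(h+1)L$. The last of these is negative, so the tree has one root. Each vertex has at most $D=2^{dL}$ children. The set $\mathcal S$, its eligible ancestors and the root form a rooted subtree with at most $2k$ vertices.

A rooted subtree with $m$ vertices is determined by listing, in breadth-first order, which $m-1$ of its $Dm$ possible child positions are occupied. There are therefore at most $(eD)^m$ such subtrees, and at most $2(eD)^{2k}\le2e^{4dLk}$ choices of $\mathcal S$. For each choice, the probability that $z_Q^2\ge\kappa L$ throughout $\mathcal S$ is at most $e^{-\kappa Lk/2}$. The probability of failure at $(j,L)$ is thus at most

$$2\sum_{k>J/L}e^{-\kappa Lk/4}\le4e^{-\kappa J/4}.$$

Failure at level $j$ for some $L>J$ requires $\max_{Q\in\mathcal D_j}z_Q^2\ge\kappa J$. This has probability at most $2^{Jd}e^{-\kappa J/2}\le e^{-\kappa J/4}$. Altogether, $P(\mathcal G^c)\le CJ^2e^{-\kappa J/4}\le Cn^{-4\bar r}$. □

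**Lemma 3.** *Let $f\in\mathcal F$ and $u=\hat\theta-\theta$. On $\mathcal G$, $\|u\|_b\le4M$, and there are labels $L_Q\in\mathbb L$ such that:*

(a) *$|u_Q|\le C\varepsilon\sqrt{L_Q}$, where $L_Q\le J$, and $L_Q=1$ at levels $j>J$;*

(b) *for $L\ge2$, the set $\{Q\in\mathcal D_j:L_Q=L\}$ is a union of two $L$-scattered sets.*

**Proof.** The cubes of $\mathcal C_{j,L}$ with $|\theta_Q|<|y_Q|/2$ have $z_Q^2\ge\kappa L$, so they form an $L$-scattered set. By maximality, the number of cubes kept in $\mathcal C_{j,L}$ is at most the number with $|\theta_Q|\ge|y_Q|/2$. The former have $|\hat\theta_Q|<\varepsilon\sqrt{8\kappa L}$ and the latter have $|\theta_Q|\ge\varepsilon\sqrt{\kappa L}$. Summing $p$th powers over the classes gives $\|\hat\theta_j\|_{\ell^p}\le3\|\theta_j\|_{\ell^p}$. Hence $\|u\|_b\le4M$.

For $j\le J$, let $L_Q'$ be the largest $L\in\mathbb L$ with $z_Q^2\ge\kappa L$, or 1 if there is none. Let $L_Q''=L$ if $Q$ was removed from $\mathcal C_{j,L}$, and $L_Q''=1$ if it was not removed from any class. Put $L_Q=\max(L_Q',L_Q'')$. Then (b) holds, and it implies $L_Q\le J$.

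We have $z_Q^2<2\kappa L_Q$. A cube that is kept has $|u_Q|=\varepsilon|z_Q|$. Any other cube has $|u_Q|\le|y_Q|+\varepsilon|z_Q|$ and $ny_Q^2<8\kappa L_Q$. Finally, for $j>J$, $|u_Q|\le M2^{-J\beta}\le M\varepsilon$. This proves (a). □

Always $|u_Q|\le|\theta_Q|+\varepsilon|z_Q|1_{\{j\le J\}}$, so $Su\le C(1+\max_{j\le J}|z_Q|)$. Lemma 2 and the Cauchy–Schwarz inequality give

$$E\big\{1_{\mathcal G^c}\sup_x(Su(x))^r\big\}\le C\varepsilon^r.\tag{22}$$

Now work on $\mathcal G$ and take any $\mu\in\mathcal R_s(A)$. Let $j_1$ be defined as before, but for the sample size $n/\Lambda$, and put $\sigma_j'=\sigma_j\sqrt\Lambda$. Then $j_1\ge2c_1J$ for a constant $c_1>0$. We claim that, for $j\ge j_1/2$,

$$\#\{Q\in\mathcal D_j\text{ relevant}:L_Q=L\}\le C2^{js}e^{-cL/\Lambda}.\tag{23}$$

If $L\le\Lambda$ or $\Lambda=\log n$, this follows from (17) and $L_Q\le J$. Otherwise $\Lambda=d/s$ and $sL>1$, and we may assume $2\le L\le J$. Relevant cubes in a scattered set are assigned distinct ancestors, each of them relevant or formal. The count in (23) is therefore at most

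$$C\sum_{i\ge1}2^{(j-iL)s}+2J/L\le C2^{js}2^{-sL}+2sJ.$$

Since $j\ge c_1J$, we have $sJ\le C2^{c_1sJ/2}\le C2^{js}2^{-c_1sL/2}$. This proves (23).

We split $u$ into four parts, using a large constant $C_1$.

1. The levels $j<j_1/2$ contribute at most $C\sqrt J\,2^{-j_1d/4}\sigma_{j_1}\le C\sigma_{j_1}'$ to $\|Su\|_r$.

2. For $j_1/2\le j\le j_1$, (17) and (23) give
$$\|S_ju\|_r^r\le C(\sigma_j')^r\sum_{L\in\mathbb L}(L/\Lambda)^{r/2}e^{-cL/\Lambda}\le C(\sigma_j')^r.$$
These levels contribute at most $C\sigma_{j_1}'$.

3. At level $j=j_1+i$, $i\ge1$, consider the cubes with $L_Q>C_1\Lambda(1+i)$. For them the same calculation gives the bound $C(\sigma_j')^re^{-cC_1i/2}$. If $C_1$ is large, their total contribution is at most $C\sigma_{j_1}'$.

4. The remaining array satisfies the hypotheses of Lemma 1 for the sample size $n/\Lambda$, up to a constant factor.

These bounds hold on $\mathcal G$ for all $\mu\in\mathcal R_s(A)$ at once. Together with (22), they yield

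$$\sup_{f\in\mathcal F}E_f\sup_{\mu\in\mathcal R_s(A)}\int(Su)^r\,d\mu\le CV_s(n/\Lambda).\tag{24}$$

If $s$ is bounded away from zero, then $\Lambda$ is bounded, and (23) holds with $\Lambda$ replaced by 1. The same argument then gives (24) with $V_s(n)$ on the right. This proves (11), and also (12) for $s>s_0$.

For $s\le s_0$ and $r\ne r_0$, the expressions in (7) give $V_s(n/\Lambda)\le C\Lambda^{l+Cs}V_s(n)$. Since $\Lambda^s\le e^{d/e}$, (12) follows.

The upper bound in Corollary 1 follows from (12), and from (11) applied to $\lambda$. The lower bound is trivial for $s>s_0$. For $s\le s_0$, choose $\gamma>l$ smaller than the exponent of $n^{-1}$ in $\rho_d(n)$, and take $f_0=0$. If an estimator violates (8), its risk ratio at $\lambda$ is at least a positive power of $n$. If it satisfies (8), Theorem 1 applies. □

### Proof of Theorem 3

For $\mu\in\mathcal P$ and $0<t\le1$, define

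$$\Omega(t)=\sup\Big\{\int\max_Q(2^{jd/2}v_Q)^r1_{Q^*}\,d\mu:\ 0\le v_Q\le t,\ \|v\|_b\le1\Big\}.$$

Finitely supported arrays suffice in the supremum. Using the root cube alone shows that $\Omega(t)\ge t^r$.

**Lemma 4.** *The following hold uniformly over $\mu\in\mathcal P$.*

(a) *$\Omega(2^{-a\beta}t)\le2\cdot2^{-ar\nu}\Omega(t)$ for integers $a\ge0$.*

(b) *If $|v_Q|\le t$ and $\|v\|_b\le1$, then $\|Sv\|_r^r\le C\Omega(t)$.*

(c) *$R_n^*(\mu)\ge cN^{-r\alpha/(2\alpha+d)}\Omega(\varepsilon\sqrt N)$ for $1\le N\le n$.*

(d) *$R_n^*(\mu)\ge c(N^{-1}\log N)^{(r\nu+d)/(2\beta)}\Omega(\varepsilon\sqrt N)$ for $3\le N\le n$.*

**Proof.** (a) Given $v$ admissible for $\Omega(2^{-a\beta}t)$, put $v_P'=2^{a\beta}\max\{v_Q:Q^{(a)}=P\}$. This array is admissible for $\Omega(t)$. For every $Q$ of level $j\ge a$, the height at $Q^{(a)}$ is at least $2^{a\nu}$ times the height $2^{jd/2}v_Q$. Cubes of level $j<a$ have height at most $2^{-a\nu}t$, and $t^r\le\Omega(t)$.

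(b) Divide the cubes into strata $2^{-(a+1)\beta}t<|v_Q|\le2^{-a\beta}t$, $a\ge0$. Within a stratum the heights grow geometrically with the level, up to a constant factor. By bounded overlap, their sum at any point is at most a constant times their maximum. By (a), stratum $a$ contributes at most $C2^{-a\nu}\Omega(t)^{1/r}$ to $\|Sv\|_r$. Now sum over $a$.

(c), (d) Let $v$ be admissible for $\Omega(\varepsilon\sqrt N)$. For an integer $a\ge0$ and $Q\in\mathcal D_j$, let $G(Q)$ be the set of cubes of level $j+a$ that meet $Q^*$. Then $|G(Q)|\asymp2^{ad}$, and each cube lies in a bounded number of these sets.

For (c), choose $2^{a(2\alpha+d)}\asymp N$. Make each member of $G(Q)$ a singleton group with amplitude $2^{-a(\alpha+d/2)}v_Q$. Proposition 2 applies and gives the factor $2^{-ar\alpha}$.

For (d), choose $2^{2a\beta}\asymp N/\log N$. Make $G(Q)$ one group with amplitude $2^{-a\beta}v_Q\le C\varepsilon\sqrt{1+a}$. Proposition 2 now gives the factor $2^{-a(r\nu+d)}$. □

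*Proof of (i).* Put $\delta=s-rd/r_d>0$. We will use the identity

$$\frac{2\beta r\alpha}{2\alpha+d}=r\nu+\frac{rd}{r_d}.\tag{25}$$

Let $Q\in\mathcal D_j$, $x\in Q^*\cap\operatorname{supp}\mu$ and $1\le m\le j$. Then $Q^*\subset B(x,2c_02^{-j})$ and $B(x,2^{m-j-2})\subset(Q^{(m)})^*$. Hence (13) gives

$$\mu(Q^*)\le C2^{-ms}\mu\big((Q^{(m)})^*\big),\qquad\text{and in particular }\ \mu(Q^*)\le C2^{-js}.\tag{26}$$

On $\mathcal G$, write $|u_Q|=C\sqrt{L_Q}\,v_Q$ with $0\le v_Q\le\varepsilon$ and $\|v\|_b\le1$. Put $h_Q=2^{jd/2}v_Q$. By Lemma 4(b), the cubes with $L_Q=1$ contribute at most $C\Omega(\varepsilon)^{1/r}$ to $\|Su\|_r$. Every other cube has an assigned ancestor $Q^{(m)}$ with $m\ge L_Q$.

Consider first the cubes whose assigned ancestor is not formal. Divide them into sets $\mathcal S$, each of which may span many levels, according to:

- the label $L$;
- the choice between the two scattered sets of Lemma 3(b);
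- the distance $m$ to the assigned ancestor;
- the stratum $a$ of $v_Q$, defined as in Lemma 4(b) with $t=\varepsilon$.

On each $\mathcal S$, the map $Q\mapsto Q^{(m)}$ is injective. Bounded overlap, geometric growth of the heights and (26) give

$$\int\Big(\sum_{\mathcal S}h_Q1_{Q^*}\Big)^rd\mu\le C\sum_{\mathcal S}h_Q^r\mu(Q^*)\le C2^{-ms}\int\max_{\mathcal S}h_Q^r1_{(Q^{(m)})^*}\,d\mu.\tag{27}$$

Let $k=\lceil md/(d+p\beta)\rceil\le m$. For $P\in\mathcal D_{j-k}$, put

$$v_P'=\max\{v_Q:\ Q\in\mathcal S\cap\mathcal D_j,\ P\text{ meets }(Q^{(m)})^*\},$$

with an empty maximum equal to zero. Each $Q$ is used by at most $C2^{(m-k)d}\le C2^{kp\beta}$ cubes $P$. Thus $\|v'\|_b\le C$, and also $v'\le2^{-a\beta}\varepsilon$. By Lemma 4(a) and $r_d=2(d+p\beta)/d$, the right-hand side of (27) is at most

$$C2^{-ms+krd/2}\,\Omega(2^{-a\beta}\varepsilon)\le C2^{-m\delta-ar\nu}\,\Omega(\varepsilon).$$

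Take $r$th roots, multiply by $\sqrt L$, and sum over $a\ge0$, $m\ge L$ and $L\in\mathbb L$. The total is at most $C\Omega(\varepsilon)^{1/r}$.

At most $CJ^3$ cubes are assigned formal ancestors. By (26), each contributes to $\|Su\|_r$ at most

$$C\sqrt J\min(\sigma_j,2^{-j\nu})2^{-js/r}\le C\sqrt J\max\big(n^{-1/2},\,n^{-(\nu+s/r)/(2\beta)}\big).$$

By (25) and $\delta>0$, their total contribution is at most $Cn^{-\alpha/(2\alpha+d)}$.

Lemma 4(c), with $N=1$ and $N=n$, shows that $\Omega(\varepsilon)$ and $n^{-r\alpha/(2\alpha+d)}$ are both at most $CR_n^*(\mu)$. Together with (22), this gives $R(\hat f_n,\mu)\le CR_n^*(\mu)$. The same bound holds for $\lambda$ by Theorem 2.

*Upper bound in (ii).* On $\mathcal G$, $|u_Q|\le C\varepsilon\sqrt{\log n}$. Use (22) and Lemma 4(b)–(d) with $N=\log n$. For every $\mu\in\mathcal P$,

$$R(\hat f_n,\mu)\le C\Omega(\varepsilon\sqrt{\log n})\le CR_n^*(\mu)/\rho_d(\log n).$$

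*Lower bound in (ii).* Choose $h=2^{-j}$ with $nh^{2\beta}\asymp\log n$. Let $\mu^x$ have density proportional to $\max(|y-x|,h)^{s-d}$. The normalizing constant is of order one, and

$$\mu^x(B(y,t))\asymp t^d\max(t,|y-x|,h)^{s-d},\qquad0<t\le1.$$

So $\mu^x\in\mathcal L_s(A)$ once $A$ exceeds a constant depending on $s$ and $d$.

As in the proof of Corollary 1, we need only consider estimators satisfying (8) with $f_0=0$. Proposition 3, applied to (21), gives $E|\hat f(X)-F(X)|^r\ge ch^{r\nu}$. The same bound therefore holds conditionally on $X\in Q$ for some $Q\in\mathcal D_j$. Let $x$ be the centre of this cube. Since $\mu^x$ has density at least $ch^{s-d}$ on $Q$,

$$R(\hat f,\mu^x)\ge ch^{r\nu+s}.\tag{28}$$

It remains to bound $R_n^*(\mu^x)$ from above. Let $t=2^{-k}\in[h,1/2]$ and $N=nt^{2\beta}$. We claim that some estimator $\tilde f$ satisfies

$$\sup_{f\in\mathcal F}E_f\int_{B(x,t)}|\tilde f-f|^r\,d\lambda\le Ct^{r\nu+d}\rho_d(N).\tag{29}$$

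Only cubes with $Q^*$ meeting $B(x,t)$ matter. At each level less than $k$ there are boundedly many of them. Estimating their coefficients by $y_Q$ costs at most $Ct^d\sigma_k^r=Ct^{r\nu+d}N^{-r/2}$.

The other cubes lie in the subtrees of boundedly many $P\in\mathcal D_k$. Identify each subtree with the whole dyadic tree and multiply its observations by $2^{k\beta}$. By (3), this gives the original sequence model, with sample size $N$ and norm at most $M$. Apply the estimator of Section 3 and scale back. If $u$ is the error in the rescaled model, the resulting error at $y$ is at most $Ct^\nu(Su)(2^ky)$. Now (24) with $s=d$ proves (29).

Use the estimator for $t=h$ on $B(x,h)$, and the estimator for $t=2^ih$ on $B(x,2^ih)\setminus B(x,2^{i-1}h)$, $1\le i<j$. Let $g$ be the exponent of $n^{-1}$ in $\rho_d(n)$. Then

$$R_n^*(\mu^x)\le C\sum_{i\ge0}(2^ih)^{r\nu+s}\rho_d(2^{2i\beta}\log n)\le Ch^{r\nu+s}\rho_d(\log n)\sum_{i\ge0}(1+i)^g2^{i(r\nu+s-2\beta g)}.$$

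By (6) and (25), $2\beta g=r\nu+d\min(r/r_d,1)$. This exceeds $r\nu+s$, because $r>r_*$ and $s<d$. The series therefore converges, and (28) gives

$$\frac{R(\hat f,\mu^x)}{R_n^*(\mu^x)}\ge\frac c{\rho_d(\log n)}.\qquad\square$$
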